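# Private Data Analysis Beyond Smoothness: Arbitrary Queries on Sources of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study interactive private query answering when the database is sampled from an unknown source on $\{0,1\}^d$. The multiplicative weights mechanism of Hardt and Rothblum answers exponentially many queries from $\mathrm{poly}(d)$ rows, but spends time $2^d$ on each. Its fast variant needs a *smooth* source, one that is pointwise at most a polynomial factor above uniform.

We show that smoothness can be replaced by a bound on the dependence between groups of attributes, which we call *width*. For every source of polynomial width, our mechanism answers $k$ arbitrary, adaptively chosen linear queries from $\mathrm{poly}(d)\log k$ rows, in time $d^{O(\log d)}\log k$ per query. It is $(\varepsilon,0)$-differentially private on all databases. Sources of polynomial width include hidden Markov models, mixtures of product distributions, and latent-variable graphical models of logarithmic treewidth. They also include sources that cannot be learned from polynomially many rows at any computational cost. For black-box queries, we prove that time $d^{\Omega(\log d)}$ is necessary for this class.

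The main tool is a private procedure that finds artificial rows which serve any given objective nearly as well as real rows. On the same sources, it makes any learning algorithm with bounded loss private.

## 1 Introduction

A curator holds $n$ rows from the universe $U=\{0,1\}^d$, of size $N=2^d$. An analyst asks for the averages of $k$ functions $f:U\to[0,1]$, one at a time. Independent noise gives differential privacy [DMNS06], but is accurate for only about $n^2$ queries. The private multiplicative weights (PMW) mechanism of Hardt and Rothblum [HR10], which followed the median mechanism [RR10], needs only about $\sqrt d\log k$ rows. Its running time is linear in $N$.

In the worst case, a super-polynomial cost cannot be avoided. If one-way functions exist, no polynomial-time private mechanism answers $n^{2+o(1)}$ arbitrary queries [Ull13]; see also [DNR+09, UV11]. For adaptive queries, the barrier remains when privacy is replaced by statistical validity [HU14, SU15]. Hardt and Rothblum proposed to require privacy on every database, but accuracy only on databases from a natural family of sources.

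**Smooth sources.** A source is $\xi$-smooth if no row has probability above $\xi$. On such sources, PMW can run on a random sub-universe in time roughly $\xi N$ [HR10]. This is efficient only if the source has nearly $d$ bits of min-entropy. Later work studied smoothness relative to a base measure, with infinite query classes [HRS20] or weaker forms of domination [BSR26].

**Learnable sources.** If the source can be learned privately and efficiently, as product distributions can [KLSU19], then the learned model answers all queries. Statistically, every learnable family is privately learnable [AAB+26]. Computationally, however, learning hidden Markov models with a constant number of states is already as hard as learning parity with noise [KMR+94, MR05]. The known efficient learner for general low-rank sequence models needs conditional samples [LM25], which a curator does not have. A separate approach restricts the queries instead of the source, for example by treewidth [GGK+26].

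Hardt and Rothblum asked for further well-motivated families that allow fast mechanisms. We consider three forms of their question.

1. Can arbitrary queries be answered quickly on standard latent-variable models?
2. Must a fast mechanism learn the source, or at least a base measure relative to which it is smooth?
3. How do the time and the number of rows depend on the dependence among attributes?

### 1.1 This Work

For a distribution $P$ on a product $A\times B$, let

$$\mathrm{wd}(P)=\min_{a,b}\ \sum_{w\in A,\,z\in B}\frac{P(w,z)^2}{a(w)\,b(z)},\tag{1}$$

where $a$ and $b$ range over distributions on $A$ and $B$. The logarithm of this quantity is a Rényi mutual information [LP19]. The quantity equals 1 when the two sides are independent, and it never exceeds the rank of the matrix $P$.

Fix a public binary tree of depth at most $2\log d$ whose leaves are the $d$ attributes. A source has *width* at most $W$ if, at every internal node, the joint distribution of the attributes under its two children has $\mathrm{wd}\le W$. For the tree that repeatedly halves the row, it suffices that $\mathrm{wd}\le W$ for each split into a prefix and a suffix.

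Section 7 shows that the following sources have polynomial width:

- smooth sources with $\xi N\le \mathrm{poly}(d)$;
- hidden Markov models with polynomially many states and arbitrary time-varying transitions;
- mixtures of polynomially many product distributions;
- graphical models with hidden variables on a known graph of treewidth $O(\log d)$.

Width stays polynomial after conditioning on any event of inverse-polynomial probability.

**An interactive mechanism.** Our main result answers the first question.

**Theorem 1.1.** *Let $\alpha,\beta,\varepsilon\in(0,1)$, $k\ge2$ and $p=(Wd/\alpha)\log(2/\beta)$. There is an $(\varepsilon,0)$-differentially private interactive mechanism that uses*

$$n=p^{O(1)}\cdot\frac{\log k}{\varepsilon}$$

*rows and has the following guarantee. If the rows are drawn independently from a source $D$ of width at most $W$, then with probability $1-\beta$ it answers $k$ adaptively chosen linear queries, each within $\alpha$ of its mean under $D$. Each answer takes time $n\cdot p^{O(\log d)}$.*

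*If accuracy is required only for non-adaptive queries, then all but $p^{O(1)}$ of the answers take time $O(n)$.*

Queries are used only as black boxes. For polynomial width, the factor $N$ in the running time of PMW becomes $\exp(O((\log\log N)^2))$. Over a long non-adaptive sequence, the amortized time is polylogarithmic in $N$ and $k$. Accuracy is measured against $D$, so this is also a result on adaptive data analysis. To our knowledge, no quasi-polynomial mechanism was known for either problem, even on hidden Markov models with a constant number of states.

The answer to the second question is no. Proposition 7.2 exhibits sources of width 2 that exceed every base measure learned from polynomially many rows by a factor of $2^{\Omega(d/\log^2 d)}$.

**Substitutes for real rows.** The mechanism rests on the following theorem.

**Theorem 1.2.** *Let $G:U^r\times U^q\to[0,1]$ be a black box, where $r,q\ge1$, and put $\bar G(\mathbf u)=\mathbb E_{S\sim D^q}\,G(\mathbf u,S)$. For $\eta,\varepsilon\in(0,1)$, there is an $(\varepsilon,0)$-differentially private algorithm that uses $n=q(Wdr/\eta)^{O(1)}/\varepsilon$ rows, runs in time $n(Wdr/\eta)^{O(\log d)}$, and outputs $\mathbf u\in U^r$. If its rows are drawn independently from a source $D$ of width at most $W$, then*

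$$\mathbb E\,\bar G(\mathbf u)\ \ge\ \mathbb E_{\mathbf u'\sim D^r}\,\bar G(\mathbf u')-\eta .$$

For example, let $\mathcal A$ be any learning algorithm with loss in $[0,1]$, and take $G(\mathbf u,u')=1-\mathrm{loss}(\mathcal A(\mathbf u),u')$. Running $\mathcal A$ on the substitutes is private and raises its expected loss by at most $\eta$. If instead $1-G$ is the largest discrepancy between $\mathbf u$ and $S$ on $k$ fixed queries, the substitutes form a private synthetic database.

**Lower bounds.** Both kinds of dependence in Theorem 1.1 are needed.

**Theorem 1.3.** *Let $d$ be a power of 4, let the tree be complete, and let $400n^2\le2^{\sqrt d}$. Consider a $(1,\frac1{20n})$-differentially private mechanism with black-box access to queries. Suppose that on every source of width at most $W$, it answers $101n^2$ non-adaptive counting queries within $0.01$, with probability $0.99$.*

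1. *If $W\le2^{\sqrt d}$ is a power of 2, then in the worst case it makes more than $W^{(\log d)/2}/(80n)$ query evaluations.*
2. *If $W\ge800n^2$, then in the worst case it makes $\Omega(2^d/n^3)$ query evaluations.*

Thus, with polynomially many rows, the black-box complexity at polynomial width is $d^{\Theta(\log d)}$.

| Mechanism | sources | rows | time per query |
|---|---|---|---|
| Independent noise | all | $\sqrt k$ | $\mathrm{poly}(d)$ |
| PMW [HR10] | all | $\sqrt d\log k$ | $2^d$ |
| Smooth PMW [HR10] | $\xi$-smooth | $\mathrm{polylog}(\xi N,k)$ | $\xi N$ |
| This work | width $\mathrm{poly}(d)$ | $\mathrm{poly}(d)\log k$ | $d^{O(\log d)}$ |

*Figure 1: Comparison at constant error and privacy. Factors polynomial in $n$ are omitted from the times.*

**Limitations.** Our polynomials have large degree, and on smooth sources [HR10] gives much better bounds. The tree must be known. For accuracy, the analyst may know $D$ but must see the rows only through the mechanism. Privacy requires no assumption.

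## 2 Overview of proof and techniques

**Testing a piece of a row.** Suppose a black box accepts almost all real rows and almost nothing else, and we must privately find an accepted row. Random guessing fails, and a real row cannot be released.

If the two halves of a row are independent, we can test a candidate left half by attaching real right halves and counting acceptances. This count is a private statistic. If the halves are dependent but the width is small, a good left half fits only a $1/\mathrm{poly}(W)$ fraction of the right halves. Applying this observation recursively loses a polynomial factor at each level. It would therefore need quasi-polynomially many rows.

**Lists and couplings.** To avoid that loss, we publish one polynomial-size list of partial rows at each node of the tree. A list is scored by the best way of completing it to full rows, through a sequence of couplings. Each coupling has bounded density and bounded marginals, as in capacity-constrained optimal transport [KM15].

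The density bound lets a short sample stand in for a whole distribution. The marginal bound makes errors add across levels instead of multiplying. Computing the score is a linear program of quasi-polynomial size, but only polynomially many points are ever released.

**A model with measurable progress.** Substitute rows serve one known objective. To handle future queries, we maintain a public model and bound its mistakes, as in PMW and its abstraction in [GRU12].

At each node, the model stores an estimate of the ratio between the source and the product of its two marginals. It generates rows by matching samples from the two children, in a manner related to divide-and-conquer Monte Carlo [LJN+17]. The potential is the least-squares loss for density ratios [KHS09], and the update is a boosting step of the kind used in [TTV09].

A hybrid argument turns any mistake into an update that lowers the potential. This update needs real rows, so it is not private. However, the potential is an expectation over two fresh rows. Theorem 1.2 therefore supplies private substitutes that lower it almost as much.

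## 3 Preliminaries

**Notation.** We assume $d\ge2$, and $\log$ has base 2. For a nonnegative measure $y$, write $f(y)=\sum_u f(u)y(u)$. A list is identified with its empirical distribution.

The tree has depth $\ell\le2\log d$, and each internal node has two children. For a node $v$, let $U_v$ be the set of assignments to the attributes below $v$, and let $D_v$ be the marginal of $D$ on $U_v$. When $v$ is understood, its children are $L$ and $R$. On the support of $D_L\times D_R$, define $\rho_v=D_v/(D_L\times D_R)$.

Our algorithms use width only through the next lemma.

**Lemma 3.1.** *If $\mathrm{wd}(D_v)\le W$ and $K\ge27W/\tau^3$, then $\mathbb E_{D_L\times D_R}(\rho_v-K)_+\le\tau$.*

*Proof.* Let $a,b$ attain (1). Then $\rho_v$ is the product of $D_v/(a\times b)$, $a/D_L$ and $b/D_R$. Under $D_v$, these have means at most $W$, $1$ and $1$. By Markov's inequality, each exceeds $3/\tau$ times its bound with probability at most $\tau/3$. So $\Pr_{D_v}\{\rho_v>K\}\le\tau$, and this probability bounds the stated expectation. ∎

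**Probability tools.** Besides the inequalities of Hoeffding and Azuma, we use a standard consequence of the bounded differences inequality.

**Fact 3.2.** *Let $X_1,\dots,X_T$ be functions of independent variables, and suppose that changing the $i$-th variable changes each $X_j$ by at most $c_i$. Then $\mathbb E\max_j(X_j-\mathbb EX_j)\le\sqrt{\tfrac12\sum_ic_i^2\,\ln T}$.*

**Privacy.** Databases are adjacent if they differ in one row. A mechanism is $(\varepsilon,\delta)$-differentially private if, for every adaptive analyst and all adjacent databases, the transcript distributions $P,Q$ satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$.

**Fact 3.3** (Sparse vector; [DR14, Section 3.6]). *There is an $(\varepsilon,0)$-private procedure that compares adaptively chosen statistics of sensitivity $1/n$ with a threshold, and halts after its first report of "above". With probability $1-\beta$, its first $k$ reports are correct up to an additive $O(\log(k/\beta)/(\varepsilon n))$.*

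**Fact 3.4.** *Suppose $(\varepsilon,0)$-private procedures are run one after another on fixed disjoint blocks of rows, each chosen using the outputs of the earlier ones. Then their joint output is $(\varepsilon,0)$-private.*

This holds because only one procedure's conditional distribution differs between adjacent databases.

**Running time.** An arithmetic operation, a basic random draw (including Laplace noise), or a black-box evaluation counts as one step. Parameters and black-box values are rational, and we omit factors polynomial in their bit length.

## 4 Private substitutes for real rows

We first prove Theorem 1.2 for $r=1$. Write $F=\bar G:U\to[0,1]$.

**Choice of parameters.** In this section,

$$\zeta=\frac{\eta}{16d},\quad K=\Big\lceil\frac{27W}{\zeta^3}\Big\rceil,\quad m=\Big\lceil\frac{\ell^2K}{\zeta^2}\Big\rceil,\quad s=\Big\lceil\frac{\ell m\ln m+d}{\zeta^2}\Big\rceil,\quad B=\Big\lceil\frac{m^3}{\zeta\varepsilon}\Big\rceil .$$

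Here $m$ is the length of a public list, $s\ge m$ is the size of a private sample, and $B$ is the number of groups that vote on each list.

**The completion value.** For nonnegative measures $a,b$ of mass at most 1, let $\Pi(a,b)$ be the set of measures $\pi$ on the product space such that

$$0\le\pi\le K\,(a\times b),\qquad\text{and the marginals of $\pi$ are at most $a$ and $b$.}$$

Let $v_0,\dots,v_j=v$ be the path from the root to $v$. A *context* for $v$ gives a probability distribution $\mu_i$ on the assignments to the sibling of $v_i$, for each $1\le i\le j$. Given a context, define

$$V_{v_0}(y)=F(y),\qquad V_{v_i}(y)=\max_{\pi\in\Pi(y,\mu_i)}V_{v_{i-1}}(\pi).\tag{2}$$

Unrolling (2) gives a single linear program.

There is a useful equivalent description. Start from a point $u\sim y$. For $i=j,\dots,1$, append a sibling value $z$ with probability $\kappa_i(z\mid u)$, where $u$ is the partial row built so far. With the remaining probability, stop and earn zero. A completed row earns its value under $F$.

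The kernels $\kappa_i$ form a *policy* if $\kappa_i(z\mid u)\le K\mu_i(z)$ always. The policy is *feasible for $y$* if each $z$ is appended at step $i$ with overall probability at most $\mu_i(z)$. Factoring each measure in (2) into the preceding measure and a kernel shows that $V_v(y)$ is the best expected earning of a feasible policy.

**Lemma 4.1.** *In every context, the following hold.*

1. *$V_v$ is nondecreasing and concave, with values in $[0,1]$.*
2. *$V_v(y)$ changes by at most $t$ if mass $t$ is removed from $y$, or $F$ changes by at most $t$ pointwise, or one $\mu_i$ changes by $t$ in total variation.*
3. *If $\hat y$ is a list of at least $m$ independent draws from a probability distribution $y$, then $V_v(y)-\zeta\le\mathbb E\,V_v(\hat y)\le V_v(y)$.*

*Proof.* Part 1 follows by induction from (2). The constraints are jointly linear in $(y,\pi)$, and they relax as $y$ grows.

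For the first two statements of part 2, keep the same policy. If $\mu_i$ becomes $\mu_i'$, multiply $\kappa_i(z\mid u)$ by $\min\{1,\mu_i'(z)/\mu_i(z)\}$. The resulting policy is feasible in the new context. It stops with additional probability at most $\sum_z(\mu_i(z)-\mu_i'(z))_+=t$.

The upper bound in part 3 is Jensen's inequality. For the lower bound, run an optimal policy for $y$ starting from $\hat y$. Its earning has expectation $V_v(y)$, but it may be infeasible.

Let $e_i(z\mid u)$ be the probability that $z$ is appended at step $i$ when the starting point is $u$. Then $0\le e_i(z\mid u)\le K\mu_i(z)$, and its mean under $y$ is at most $\mu_i(z)$. Its mean $\hat e_i(z)$ under $\hat y$ therefore has variance at most $K\mu_i(z)^2/m$. Hence

$$\mathbb E\sum_z\big(\hat e_i(z)-\mu_i(z)\big)_+\le\sum_z\mu_i(z)\sqrt{K/m}=\sqrt{K/m}.$$

Multiply every $\kappa_i(z\mid u)$ by $\min\{1,\mu_i(z)/\hat e_i(z)\}$. Thinning one step can only decrease the probabilities at later steps, so the new policy is feasible for $\hat y$. Its expected additional probability of stopping is at most $\ell\sqrt{K/m}\le\zeta$. ∎

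The algorithm in Figure 2 builds a list $y_v$ at each node, visiting left children first. When it visits $v$, every sibling to the left of the path to $v$ already has its list. A *random context* for $v$ uses these lists for the left siblings. For each right sibling, it uses the projections of $s$ fresh rows. The voting step is an instance of sample and aggregate [NRS07].

> **Build$(v)$**
>
> 1. If $v$ is a leaf, let $C=\{0,1\}$. Otherwise run $y_L\leftarrow\mathrm{Build}(L)$, then $y_R\leftarrow\mathrm{Build}(R)$, and let $C=\mathrm{supp}(y_L)\times\mathrm{supp}(y_R)$.
> 2. Each of $B$ voters uses its own fresh rows to propose a list in $C^m$.
>    - At a leaf, it proposes the projections of $m$ rows.
>    - At an internal node, it draws a random context and $S_1,\dots,S_s\sim D^q$, and sets $\hat F(u)=\frac1s\sum_iG(u,S_i)$. It finds $\pi\in\Pi(y_L,y_R)$ maximizing $V_v(\pi)$, computed with $\hat F$ in place of $F$. It adds mass to make $\pi$ a probability distribution on $C$, and proposes $m$ independent draws from it.
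> 3. Let $\bar y$ be the average of the proposals. Return a list $y_v$ of $m$ independent draws from $(1-\zeta)\bar y+\zeta\,\mathrm{Unif}(C)$.
>
> **Output** the first entry of $\mathrm{Build}(\text{root})$.

*Figure 2: Finding one substitute row.*

### 4.1 Utility analysis

Fix the lists built before the call to $\mathrm{Build}(v)$. Let $\bar V_v(y)$ be the expectation of $V_v(y)$ over a random context. Parts 1 and 3 of Lemma 4.1 hold for $\bar V_v$ by averaging. At an internal node, define

$$J(a,b)=\mathbb E\max_{\pi\in\Pi(a,b)}V_v(\pi),$$

again over a random context for $v$. Let $\hat D_R$ be a list of $s$ draws from $D_R$. Since $\Pi$ treats its arguments symmetrically,

$$\bar V_L(a)=\mathbb E\,J(a,\hat D_R),\qquad \bar V_R(b)=J(y_L,b).\tag{3}$$

**Lemma 4.2.** *Condition on all lists built before $y_v$. At a leaf, $\mathbb E\,\bar V_v(y_v)\ge\bar V_v(D_v)-3\zeta$. At an internal node, $\mathbb E\,\bar V_v(y_v)\ge J(y_L,y_R)-6\zeta$.*

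*Proof.* Let $\hat y$ be one voter's proposal. At a leaf, Lemma 4.1(3) gives $\mathbb E\,\bar V_v(\hat y)\ge\bar V_v(D_v)-\zeta$.

Now let $v$ be internal. Fact 3.2, applied to the $2^{d+1}$ variables $\pm\hat F(u)$, gives $\mathbb E\|\hat F-F\|_\infty\le\sqrt{d/s}\le\zeta$. Optimizing with $\hat F$ thus loses at most $2\zeta$ in expectation. Adding mass loses nothing, and sampling loses at most $\zeta$. In the voter's own context, therefore,

$$\mathbb E\,V_v(\hat y)\ge J(y_L,y_R)-3\zeta .$$

For a fixed list $y$, the value $V_v(y)$ depends on at most $\ell s$ rows. By Lemma 4.1(2), each row changes it by at most $1/s$. There are at most $m^{2m}$ lists in $C^m$, so Fact 3.2 gives

$$\mathbb E\max_{y\in C^m}\big(V_v(y)-\bar V_v(y)\big)\le\sqrt{\ell m\ln m/s}\le\zeta .$$

Hence $\mathbb E\,\bar V_v(\hat y)\ge J(y_L,y_R)-4\zeta$.

In both cases, concavity shows that averaging the proposals loses nothing, and that mixing with $\mathrm{Unif}(C)$ loses at most $\zeta$. The final sampling loses at most another $\zeta$. ∎

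**Lemma 4.3.** *Let $|v|$ be the number of nodes in the subtree of $v$. Conditioned on the lists built before the call to $\mathrm{Build}(v)$,*

$$\mathbb E\,\bar V_v(y_v)\ge\bar V_v(D_v)-8\zeta|v| .$$

*Proof.* We use induction, with Lemma 4.2 covering the leaves. At an internal node, the measure $\min\{D_v,K(D_L\times D_R)\}$ lies in $\Pi(D_L,D_R)$. By Lemma 3.1, it arises from $D_v$ by removing mass at most $\zeta$. So $J(D_L,D_R)\ge\bar V_v(D_v)-\zeta$.

For any fixed distribution $a$, the function $J(a,\cdot)$ is an average of completion values at $R$. Lemma 4.1(3) and (3) therefore give

$$\bar V_L(D_L)\ge J(D_L,D_R)-\zeta,\qquad \bar V_R(D_R)=J(y_L,D_R)\ge\bar V_L(y_L).$$

Combine these with the induction hypothesis for $R$ and then for $L$:

$$\mathbb E\,J(y_L,y_R)=\mathbb E\,\bar V_R(y_R)\ge\mathbb E\,\bar V_L(y_L)-8\zeta|R|\ge\bar V_v(D_v)-2\zeta-8\zeta(|L|+|R|).$$

Lemma 4.2 accounts for the remaining $6\zeta$. ∎

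The tree has fewer than $2d$ nodes, and $\bar V_{\rm root}(y)=F(y)$. The entries of the root's list are identically distributed. So the output $u$ satisfies $\mathbb E\,F(u)\ge F(D)-\eta$.

### 4.2 Privacy analysis

**Lemma 4.4.** *The algorithm of Figure 2 is $(\varepsilon,0)$-differentially private.*

*Proof.* Fix the earlier lists and the voters' coins. Changing a row affects one proposal, so it changes each coordinate of $\bar y$ by at most $1/B$. In step 3, each point has probability at least $\zeta/|C|\ge\zeta/m^2$. Each draw thus has likelihood ratio at most $1+m^2/(\zeta B)\le e^{\varepsilon/m}$, and $y_v$ is $(\varepsilon,0)$-private. Different nodes use disjoint rows, so Fact 3.4 applies. ∎

*Proof of Theorem 1.2.* For $r=1$, the algorithm uses at most $2dB(\ell+q)s$ rows. Each voter's linear program has $O(m^2s^\ell)$ variables and constraints, and each objective coefficient takes $s$ calls to $G$. These bounds, with Lemmas 4.3 and 4.4, prove this case.

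For general $r$, choose $u_1,\dots,u_r$ in order. For $u_j$, run the algorithm on fresh rows, with error $\eta/r$ and objective

$$F_j(u)=\mathbb E_{u'_{j+1},\dots,u'_r\sim D}\ \bar G(u_1,\dots,u_{j-1},u,u'_{j+1},\dots,u'_r).$$

This is an expectation over at most $q+r$ rows. We have $F_{j+1}(D)=F_j(u_j)$, so the $r$ guarantees telescope. Privacy follows from Fact 3.4. ∎

## 5 The interactive mechanism

**Choice of parameters.** The values of $K$ and $m$ below replace those of Section 4, which remain internal to Theorem 1.2. Set

$$\theta=\frac{\alpha}{40d^5},\quad H=\frac{3d^4}{\theta},\quad \tau=\frac{\alpha}{32dH},\quad K=\Big\lceil\frac{27W}{\tau^3}\Big\rceil,\quad m=\Big\lceil\frac{K^2}{\theta^2}\Big\rceil,$$

$$\lambda=\frac{\alpha}{16dK^2H^2},\quad \Delta=\frac{\lambda\alpha}{16},\quad \Lambda=3dK^2,\quad M=\Big\lceil32\Big(\frac\Lambda\Delta\Big)^2\ln\frac4\beta\Big\rceil .$$

Here $\lambda$ is the step size, $\Delta$ is the progress per update, and $M$ bounds the number of updates. All of these quantities and their reciprocals are at most $p^{O(1)}$.

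**The model.** A model consists of a distribution $y_v$ at each leaf and a function $h_v:U_v\to[0,K]$ at each internal node. For lists $\mathbf w\in U_L^m$ and $\mathbf z\in U_R^m$, a *flow* is an $m\times m$ matrix $\pi$ such that

$$0\le\pi_{ij}\le h_v(w_i,z_j)/m^2,\qquad\text{and all row and column sums are at most }1/m .$$

The model defines a distribution $y_v$ at each internal node, as follows. Draw $\mathbf w\sim y_L^m$ and $\mathbf z\sim y_R^m$ independently, and compute a flow $\pi$ of maximum total mass. Output $(w_i,z_j)$ with probability $\pi_{ij}$, and the all-zero string with the remaining probability. We write $y$ for the distribution at the root.

For $g:U_v\to[0,1]$, define

$$\mathrm{Val}_g(\mathbf w,\mathbf z)=\max_{\text{flows }\pi}\sum_{i,j}\pi_{ij}\,g(w_i,z_j),\qquad \Gamma_g=\mathrm{Val}_1-\mathrm{Val}_{1-g}.$$

Changing one list entry changes $\mathrm{Val}_g$ by at most $1/m$, because we can zero the corresponding row or column of a flow. It therefore changes $\Gamma_g$ by at most $2/m$.

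**The update.** An update takes a query $g:U\to[0,1]$, some coins, and $r=(2m+1)(d-1)$ *advice rows*. It sets $g_{\rm root}=g$ and works down the tree.

At an internal node $v$, the coins provide a uniform index $i\in[m]$ and independent lists $\mathbf w^\circ\sim y_L^m$ and $\mathbf z^\circ\sim y_R^m$. Projections of the $2m+1$ advice rows assigned to $v$ provide $\mathbf w\in U_L^m$, $\mathbf z\in U_R^m$ and $(w',z')\in U_v$. Put

$$\mathbf w[u]=(w_1,\dots,w_{i-1},u,w^\circ_{i+1},\dots,w^\circ_m),$$

and define $\mathbf z[u]$ in the same way. Writing $0$ for the all-zero string, let

$$\begin{aligned}
g_L(u)&=\tfrac12+\tfrac m4\big(\Gamma_{g_v}(\mathbf w[u],\mathbf z^\circ)-\Gamma_{g_v}(\mathbf w[0],\mathbf z^\circ)\big),\\
g_R(u)&=\tfrac12+\tfrac m4\big(\Gamma_{g_v}(\mathbf w,\mathbf z[u])-\Gamma_{g_v}(\mathbf w,\mathbf z[0])\big),\\
\chi_v(w,z)&=2-h_v(w,z')-h_v(w',z),\\
\psi_v&=4^{\mathrm{depth}(v)}\,(g_v+\chi_v/\theta).
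\end{aligned}\tag{4}$$

The functions $g_L$ and $g_R$ take values in $[0,1]$; they pass the error on $g_v$ to the children. The term $\chi_v$ corrects the marginals of $h_v$. Since $4^\ell\le d^4$, we have $-KH\le\psi_v\le H$.

All of these functions are defined from the old model. The new model has the same leaf distributions, and

$$h_v^{\rm new}=\mathrm{clip}_{[0,K]}(h_v+\lambda\psi_v).\tag{5}$$

We store the query, the advice rows and the sampled indices and lists, and evaluate (4) and (5) on demand.

**The potential.** For two rows $u,u'$, let

$$\varphi(h;u,u')=\sum_{v\text{ internal}}\big(h_v(u_L,u'_R)^2-2h_v(u_L,u_R)\big),\qquad \Phi(h)=\mathbb E_{u,u'\sim D}\,\varphi(h;u,u').$$

Both quantities lie in $[-2dK,\,dK^2]$, an interval of length at most $\Lambda$.

> **Initialization.** Set every $h_v\equiv1$. For each leaf, estimate the attribute's mean from $O(\log(d/\beta)/(\varepsilon\theta^2))$ fresh rows with the $\varepsilon$-private Laplace mechanism. Clip the estimate to $[0,1]$ to define $y_v$.
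>
> **Each phase.** Take a fresh block $x$ of $n_0=O(\log(kM/\beta)/(\varepsilon\alpha^2))$ rows. Start the procedure of Fact 3.3 on $x$, with privacy $\varepsilon/2$ and threshold $\alpha/2$. On each query $f$:
>
> 1. Let $\hat f$ be the mean of $f$ on $n_0$ fresh draws from $y$.
> 2. Test $|f(x)-\hat f|$. If the report is "below", answer $\hat f$ and wait for the next query.
> 3. Otherwise answer $a=f(x)+\mathrm{Lap}(2/(\varepsilon n_0))$. Let $g=f$ if $a>\hat f$, and $g=1-f$ otherwise.
> 4. Draw the coins for an update with $g$. Let $h[\mathbf u]$ be the model that results from advice $\mathbf u\in U^r$. Run Theorem 1.2 on fresh rows, with $q=2$, $\eta=\Delta/\Lambda$ and $G(\mathbf u,(u,u'))=\big(dK^2-\varphi(h[\mathbf u];u,u')\big)/\Lambda$.
> 5. Replace $h$ by $h[\mathbf u]$ for the returned $\mathbf u$. If this was the $M$-th update, halt. Otherwise begin a new phase.

*Figure 3: The interactive mechanism.*

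### 5.1 Utility analysis

Call an update *justified* if every leaf distribution is within $\theta$ of $D_v$ in total variation and $g(D)-g(y)\ge\alpha/4$. We first analyze a justified update whose advice consists of real rows, drawn independently from $D$. Define the linear functional

$$A_v(\psi)=\psi(D_v)-\mathbb E_{D_L\times D_R}[h_v\psi].$$

**Lemma 5.1.** *Fix an internal node $v$ and a function $g_v:U_v\to[0,1]$. Write $\mathrm{err}_v=g_v(D_v)-g_v(y_v)$, and likewise for the children. With real advice at $v$,*

$$\mathrm{err}_v\le\mathbb E\,A_v(g_v+\chi_v/\theta)+4\theta+4\,\mathbb E\,\mathrm{err}_L+4\,\mathbb E\,\mathrm{err}_R .$$

*Proof.* For distributions $P,Q$, let $\gamma(P,Q)$ be the expectation of $\Gamma_{g_v}$ on independent lists drawn from $P^m$ and $Q^m$.

A flow $\pi$ of maximum mass satisfies $\sum\pi g_v=\mathrm{Val}_1-\sum\pi(1-g_v)\ge\Gamma_{g_v}$. Hence $g_v(y_v)\ge\gamma(y_L,y_R)$. Averaging (4) over the index $i$ gives telescoping sums:

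$$4\,\mathbb E\,\mathrm{err}_L=\gamma(D_L,y_R)-\gamma(y_L,y_R),\qquad 4\,\mathbb E\,\mathrm{err}_R=\gamma(D_L,D_R)-\gamma(D_L,y_R).$$

It remains to bound $g_v(D_v)-\gamma(D_L,D_R)$.

Let $a(w)=\mathbb E_{z\sim D_R}h_v(w,z)$ and $b(z)=\mathbb E_{w\sim D_L}h_v(w,z)$. The norms below are those of $L^2(D_L)$ and $L^2(D_R)$.

For real lists, start with the matrix $h_v(w_i,z_j)/m^2$. Scale down the overfull rows, and then the overfull columns, to obtain a flow. The mass lost is at most the total excess of the original row and column sums over $1/m$. The expected row excess is

$$\mathbb E\Big(\frac1m\sum_jh_v(w_1,z_j)-1\Big)_+\le\|1-a\|+\frac K{\sqrt m}\le\|1-a\|+\theta .$$

The columns are treated in the same way. Therefore

$$\mathbb E\,\mathrm{Val}_1\ge\mathbb E_{D_L\times D_R}[h_v]-\|1-a\|-\|1-b\|-2\theta .$$

The entrywise bound on flows gives $\mathbb E\,\mathrm{Val}_{1-g_v}\le\mathbb E_{D_L\times D_R}[h_v(1-g_v)]$. Subtracting,

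$$g_v(D_v)-\gamma(D_L,D_R)\le A_v(g_v)+\|1-a\|+\|1-b\|+2\theta .$$

Finally, $\mathbb E\,\chi_v(w,z)=(1-a(w))+(1-b(z))$. For a function $\psi$ of $w$ alone, $A_v(\psi)=\mathbb E_{D_L}[\psi(1-a)]$, and similarly for a function of $z$. Thus

$$\mathbb E\,A_v(\chi_v)=\|1-a\|^2+\|1-b\|^2.$$

Apply $t\le\theta+t^2/\theta$ to each of the two norms. ∎

**Lemma 5.2.** *A justified update with real advice satisfies $\mathbb E\,\Phi(h^{\rm new})\le\Phi(h)-2\Delta$.*

*Proof.* The function $g_v$ is independent of the advice and coins used at $v$, so we can apply Lemma 5.1 from the root downward. A node at depth $j$ receives weight $4^j\le d^4$, and $\mathrm{err}_v\le\theta$ at each leaf. This gives

$$\frac\alpha4\le\mathbb E\sum_vA_v(\psi_v)+5d^5\theta=\mathbb E\sum_vA_v(\psi_v)+\frac\alpha8 .$$

Node $v$ contributes $\mathbb E_{D_L\times D_R}[h_v^2-2\rho_vh_v]$ to $\Phi$. Adding $\lambda\psi_v$ to $h_v$ changes this contribution by at most $-2\lambda A_v(\psi_v)+\lambda^2K^2H^2$.

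Now consider the clipping. Raising a negative value $t$ to zero does not increase $t^2-2\rho_vt$. Lowering $t\in(K,K+\lambda H]$ to $K$ changes it by

$$(t-K)(2\rho_v-K-t)\le2\lambda H(\rho_v-K)_+ .$$

By Lemma 3.1, clipping costs at most $2\lambda H\tau$ per node. The expected change in $\Phi$ is thus at most

$$-\frac{\lambda\alpha}4+d\lambda^2K^2H^2+2d\lambda H\tau=-\frac{\lambda\alpha}8=-2\Delta .\qquad∎$$

**Lemma 5.3.** *In Figure 3, the probability that $M$ updates occur and all are justified is at most $\beta/4$.*

*Proof.* Whether an update is justified is determined before its coins and fresh rows are used. For each choice of coins, Theorem 1.2 gives an expected new potential at most $\Lambda\eta=\Delta$ above the value for real advice. By Lemma 5.2, a justified update lowers $\Phi$ by at least $\Delta$ in conditional expectation.

Let $\Phi_j$ be the potential after $j$ updates. Stop the sequence $\Phi_j+j\Delta$ just before the first unjustified update, or when the interaction ends. It is then a supermartingale with increments bounded by $2\Lambda$. After $M$ justified updates, it has risen by at least $M\Delta-\Lambda\ge M\Delta/2$. By Azuma's inequality, this has probability at most $\exp(-M\Delta^2/(32\Lambda^2))\le\beta/4$. ∎

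**Lemma 5.4.** *With probability $1-\beta$, the mechanism answers all $k$ queries within $\alpha$ of their means under $D$.*

*Proof.* Take the constants in Figure 3 large enough. Then all leaf estimates are within $\theta$, except with probability $\beta/4$. We claim that, except with probability $\beta/2$, each of the following is always at most $\alpha/16$:

- the sampling error $|\hat f-f(y)|$;
- the error of the threshold test;
- the magnitude of the noise in step 3;
- the generalization error $|f(x)-f(D)|$.

The first three bounds follow from Hoeffding's inequality, Fact 3.3 and the Laplace tail.

For the fourth, fix the history before a phase, the analyst's coins and the sampler's coins. These determine the queries that would be asked if every report in the phase were "below". That sequence is independent of $x$, and the queries actually asked in the phase form a prefix of it. Hoeffding's inequality and a union bound over $kM$ queries prove the claim.

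Assume these events. After a report of "below", $|\hat f-f(D)|\le\alpha/2+\alpha/8$. After a report of "above", $|a-f(D)|\le\alpha/8$ and $|f(x)-\hat f|\ge7\alpha/16$. In the latter case, $a-\hat f$ has the same sign as $f(x)-\hat f$, so $g(D)-g(y)\ge5\alpha/16$. Every update is therefore justified, and Lemma 5.3 bounds the probability of halting early. ∎

### 5.2 Privacy analysis and running time

Each row is used by exactly one procedure: a leaf estimate, the test and answer of one phase, or one call to Theorem 1.2. Each procedure is $(\varepsilon,0)$-private on every input. The model depends only on their outputs, the queries and data-independent coins. By Fact 3.4, the mechanism is $(\varepsilon,0)$-private, even if the model is published.

**Lemma 5.5.** *After at most $M$ updates with arbitrary advice, evaluating any $h_v$ or sampling from $y$ takes time $p^{O(\log d)}$.*

*Proof.* Let $T_j$ bound the cost of evaluating any stored function $g_v$ at depth $j$. Then $T_0=O(1)$.

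To evaluate $h_v(w,z)$, form a grid. Its first coordinates are $w$ and the stored points $w'$ at $v$. Its second coordinates are $z$ and the stored points $z'$. The lookups in $\chi_v$ never leave this grid, so we can replay (5) on it, one update at a time. This costs $O(M^3T_j)$.

Evaluating $g_L$ or $g_R$ takes $O(m^2)$ values of $h_v$ and $g_v$, and four flow computations. So $T_{j+1}\le\mathrm{poly}(M,m)\,T_j$.

A sample from $y_v$ takes $2m$ samples from the children, $m^2$ values of $h_v$ and one flow computation. Both recursions have depth at most $2\log d$. ∎

*Proof of Theorem 1.1.* Accuracy and privacy were shown above. The initialization and the $M$ phases use $p^{O(1)}(\log k)/\varepsilon$ rows in total. An update makes $n\cdot p^{O(\log d)}$ calls to $G$, and each call costs $p^{O(\log d)}$ by Lemma 5.5. The same lemma bounds the cost of step 1.

For non-adaptive queries, draw the $n_0$ model samples once per phase and reuse them. A union bound over the $k$ fixed queries still controls $|\hat f-f(y)|$, and privacy is unaffected. Every round that neither starts nor ends a phase then takes $O(n_0)$ steps. ∎

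## 6 Lower bounds

The proof is a black-box form of Ullman's argument [Ull13], using fingerprinting as in [BUV14, DSS+15].

Designate $b$ attributes as an *identity* and $\kappa$ others as a *key*. A *keyed source* assigns one key to each identity. It outputs a uniform identity together with its key, and zeros elsewhere.

**Lemma 6.1.** *Let $2^b\ge400n^2$. A mechanism with the privacy and accuracy of Theorem 1.3 on all keyed sources makes more than $2^\kappa/(80n)$ query evaluations in the worst case.*

*Proof.* Suppose not. Put $k=101n^2$, $\delta=1/(20n)$ and $\nu=1/(80n)$.

Choose all keys independently and uniformly. For each $t\le k$, draw $p_t$ uniformly from $[0,1]$, and then independent bits $c_{i,t}$ of mean $p_t$, one for each identity $i$. Let $f_t$ equal $c_{i,t}$ on the row of identity $i$ with its correct key, and zero on all other strings. These queries do not depend on the sample.

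Condition on the sampled identities being distinct, which has probability at least $0.99$. Let $I$ be the set of these identities.

In the *censored* run, the queries are also set to zero on identities outside $I$. This run is independent of their keys, so each evaluation hits one of their rows with probability at most $2^{-\kappa}$. The real and censored runs thus differ with probability at most $\nu$.

Let $a_t$ be the censored answers, clipped to $[0,1]$, and define

$$Z_i=\sum_t(2a_t-1)(c_{i,t}-p_t).$$

Accuracy and the bound $\mathbb E|f_t(D)-p_t|\le1/40$ give $\mathbb E|a_t-p_t|\le0.01+0.011+0.025+\nu<1/15$.

The censored run depends on $p_t$ only through $(c_{i,t})_{i\in I}$. Let $\phi(s)=\mathbb E[2a_t-1\mid p_t=s]$. Differentiating the product measure and integrating by parts,

$$\mathbb E\Big[(2a_t-1)\sum_{i\in I}(c_{i,t}-p_t)\Big]=\int_0^1s(1-s)\phi'(s)\,ds=\mathbb E[(2p_t-1)(2a_t-1)]\ge\frac13-\frac2{15}.$$

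Hence $\mathbb E\sum_{i\in I}Z_i\ge k/5$.

Now replace the row of one identity $i\in I$ by the zero string, and censor $i$ as well. Let $Z_i'$ be the resulting score. Given the biases $p_t$, the answers are now independent of the bits $c_{i,t}$. So $Z_i'$ has mean zero and variance at most $k/4$, which gives $\mathbb E(Z_i')_+\le\sqrt k/4$.

This run also differs from its real counterpart with probability at most $\nu$. The two real runs have the same queries and adjacent databases, and all scores are bounded by $k$. Privacy therefore gives

$$\mathbb E\,Z_i\le k\nu+e\,(\sqrt k/4+k\nu)+k\delta\le\sqrt k+\frac k{10n}.$$

Summing over $I$ yields $k/5\le n\sqrt k+k/10$. Thus $k\le100n^2$, a contradiction. ∎

*Proof of Theorem 1.3.* For part 1, let the leftmost $\sqrt d$ attributes be the identity. The path from the root to their node has $(\log d)/2$ right siblings, each with at least $\sqrt d$ attributes. Place $\log W$ key bits in each sibling.

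Inside the identity, all attributes are independent. At every other internal node, the right child takes at most $W$ values, so the rank is at most $W$. By Lemma 7.1, every keyed source has width at most $W$. Apply Lemma 6.1 with $2^\kappa=W^{(\log d)/2}$.

For part 2, take $b=\lceil\log(400n^2)\rceil$ and $\kappa=d-b$. Every keyed source has support size at most $800n^2$, and hence width at most $W$. ∎

The sources in part 1 can have large dependence between a prefix and a suffix. Polynomial time therefore remains possible for the subclass in which all such splits have polynomial width, including hidden Markov models. We leave this open, along with the case of an unknown tree.

## 7 Sources of small width

**Lemma 7.1.** *The quantity in (1) has the following properties.*

1. *$\mathrm{wd}(P)\le\mathrm{rank}(P)$.*
2. *Deleting attributes from either side, or adding independent attributes to one side, does not increase it.*
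3. *If $P'\le S\cdot P$ pointwise, then $\mathrm{wd}(P')\le S^2\,\mathrm{wd}(P)$.*
4. *A mixture of $P_1,\dots,P_j$ has $\mathrm{wd}$ at most $\sum_i\mathrm{wd}(P_i)$.*
5. *If $P$ is $\xi$-smooth on $N$ points, then $\mathrm{wd}(P)\le\xi N$.*

*Proof.* For part 1, let $a,b$ be the marginals of $P$. The sum in (1) is the squared Frobenius norm of the matrix $P(w,z)/\sqrt{a(w)b(z)}$. By Cauchy–Schwarz, all singular values of this matrix are at most 1.

For part 2, handle deletion by marginalizing $a$ and $b$ and using $(\sum s_i)^2/\sum t_i\le\sum s_i^2/t_i$. For independent attributes, multiply $a$ or $b$ by their distribution.

For part 3, keep the same $a$ and $b$.

For part 4, let $\omega_i$ be the mixture weights and let $a_i,b_i$ be optimal for $P_i$. Take $a=\sum\omega_ia_i$ and $b=\sum\omega_ib_i$. Then $a\times b\ge\sum\omega_i^2(a_i\times b_i)$, and the inequality used in part 2 applies.

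For part 5, take $a$ and $b$ uniform. ∎

These properties give the examples of Section 1.1. In a hidden Markov model with $W$ states, each prefix and suffix are independent given the state between them. Their joint distribution therefore has rank at most $W$.

In a graph of treewidth $t$, any set of at least two attributes can be divided into two parts, each at most two thirds of the set, that are separated by at most $t+1$ vertices. For a binary graphical model, the parts are independent given those vertices. Splitting recursively gives a tree of depth at most $2\log d$ and width at most $2^{t+1}$.

Finally, small width implies neither learnability nor smoothness relative to a learned measure.

**Proposition 7.2.** *Let $b\ge2$ divide $d$. There is a random source $D$, always of width at most 2 for the halving tree, with the following property. If any algorithm maps $n$ rows from $D$ to a distribution $\mu$, then for every $S\ge1$ a fresh row $u\sim D$ satisfies*

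$$\Pr\{D(u)\le S\mu(u)\}\le nd\,2^{-b}+S\,2^{-d/b}.$$

*Proof.* Let the row consist of $d/b$ independent blocks. Block $i$ is $(a_i,Q_i(a_i))$, where $a_i$ is uniform in $\{0,1\}^{b-1}$ and the $Q_i$ are independent random Boolean functions. A split into a prefix and a suffix cuts at most one block, and that block's distribution is at most twice uniform. By parts 2 and 5 of Lemma 7.1, the width is at most 2.

The probability that some $a_i$ of the fresh row already occurred in the same block of the sample is at most $(d/b)\,n2^{1-b}\le nd\,2^{-b}$. Given the sample, each string with no such repetition is drawn with probability exactly $2^{-d}$.

On the support of $D$, we have $D(u)=2^{d/b-d}$. At most $S\,2^{d-d/b}$ strings satisfy $S\mu(u)\ge2^{d/b-d}$. Adding the two contributions proves the bound. ∎

Take $b\approx\log^2d$ and $n=\mathrm{poly}(d)$. Then $D$ exceeds any learned base measure by a factor of $2^{\Omega(d/\log^2d)}$ on almost all of its mass. On these same sources, Theorem 1.1 answers exponentially many arbitrary queries in quasi-polynomial time each.
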